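# Superlinear Convergence along Interior Paths to Singular Solutions of Analytic Constrained Equations and Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Under a 2-regularity assumption, Newton-type methods are attracted to certain singular solutions of constrained equations, but only at a linear rate. For analytic equations with subanalytic constraints, we assume instead that a bounded homotopy path of nonsingular interior points leads to the solution. The solution itself may be nonisolated, lie on the boundary, and have any corank and multiplicity. We show that one Newton step per iteration, taken from a point predicted from sufficiently many earlier iterates, gives strictly feasible iterates that converge Q-superlinearly, with R-order greater than one. The order depends on the problem, and we prove that this is unavoidable: no deterministic method based on function values and Jacobians has an R-order bounded away from one on this class, even in two variables. The required path exists from a cone of starting points under 2-regularity in an interior feasible null direction, and from almost every complex point near an isolated zero of a holomorphic system. It also exists from every positive starting point for the smooth reformulation of a solvable monotone analytic complementarity problem.

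**Keywords** Constrained equation · Complementarity problem · Singular solution · Nonisolated solution · Newton-type method · Superlinear convergence · Lower complexity bound

**Mathematics Subject Classification** 65H10 · 65H20 · 90C33 · 65K15

## 1 Introduction

This paper asks how fast a singular solution of a constrained equation can be approached when each iteration may use only what Newton's method uses: one value of the equation mapping and one Jacobian.

Fischer, Izmailov and Solodov [1] showed that certain solutions violating the Lipschitzian error bound attract the Gauss–Newton, Levenberg–Marquardt and LP-Newton methods from large sets of starting points, with the iterates staying feasible. Such solutions therefore cannot be ignored. Their result has two limitations. It requires 2-regularity in an interior feasible null direction of the Jacobian, and the convergence that it describes is linear.

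We address both limitations for analytic data. Our assumption is that a bounded homotopy path through the starting point stays in the interior of the constraint set and consists of nonsingular points. No condition is imposed at the end of the path, and for analytic equations the assumption is weaker than that of [1].

Theorem 3.1 shows that a method making one Newton step per iteration then converges Q-superlinearly through strictly feasible points, provided that its memory parameter is large enough. The method uses no rank, multiplicity or winding number. A restart rule finds a workable parameter automatically, and accuracy $\varepsilon$ then costs $O(\log\log(1/\varepsilon))$ Newton steps.

The order of convergence, and hence the constant in this bound, depends on the problem. Theorem 3.2 shows that the same is true of every deterministic method with first-order information. On this class of problems, some order above one is thus always attainable, while no fixed order above one is. All results concern exact arithmetic, and we make no claim about practical efficiency.

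Section 2 reviews earlier work, states the method and discusses the path assumption. Section 3 contains the two theorems and sufficient conditions for the assumption. In Sect. 4 we obtain global superlinear convergence for solvable monotone analytic complementarity problems. Open questions are collected in Sect. 5.

## 2 Preliminaries

We consider the constrained equation
$$\Phi(u)=0,\qquad u\in P, \tag{1}$$
with solution set $\mathcal S$. The set $P\subset\mathbb R^p$ is closed and subanalytic, with nonempty interior. For instance, it may be given by finitely many analytic inequalities. The mapping $\Phi$ has values in $\mathbb R^p$ and is real analytic on an open set containing $P$.

### 2.1 Newton-Type Methods at Singular Solutions

Under the constrained Lipschitzian error bound, the constrained Levenberg–Marquardt method [2] and the LP-Newton method [3] converge quadratically. For unconstrained problems, see also the rank-truncated iteration in [4] and the analysis under Hölderian error bounds in [5].

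Linear attraction to singular solutions was established in [6, 7], and with constraints in [1]. It can be accelerated by overrelaxation or extrapolation [8–11], in some cases to a superlinear rate. These techniques rely on 2-regularity or a higher-order analogue of it. Deflation [12] restores quadratic convergence at isolated solutions, using higher derivatives and rank decisions. For explicitly given polynomial data, doubly logarithmic dependence on the accuracy is attainable by elimination [13].

Closest to our approach are the endgames of numerical continuation [14, 15], which extrapolate the fractional power series of a homotopy path. A superlinear endgame for polynomial systems with a solution of corank one was recently given in [16]. We know of no earlier result giving superlinear convergence, with one function value and one Jacobian per iteration, at solutions of arbitrary corank and multiplicity.

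By a *homotopy* we mean a mapping $H$ with values in $\mathbb R^p$ that is analytic on an open set containing $P\times[0,1]$. The main example is the *Newton homotopy* of a starting point $\hat u$,
$$H(u,\mu):=\Phi(u)-\mu\Phi(\hat u). \tag{2}$$

For an integer $N\ge 8$, set $s_0:=0$ and
$$h_k:=N^{-2}\,2^{\max\{0,\lceil k/N^2\rceil-2\}},\qquad s_k:=s_{k-1}+h_k,\qquad \mu_k:=e^{-s_k}.$$
After an initial phase, the spacing of this grid doubles every $N^2$ steps. Hence $h_k\to\infty$ and
$$h_k\le \frac{1+s_k}{N^2};\qquad s_{k+N^2}=2s_k\ \text{ and }\ s_k\ge 2^{k/N^2-2}\ \text{ for }k\ge N^2. \tag{3}$$
For $k\ge2N$, the numbers $s_k-ih_k$, $i=1,\dots,2N$, are earlier grid points.

**Algorithm 2.1** Choose $N\ge8$ and $\hat u\in\operatorname{int}P$. For $k=0,\dots,2N-1$, obtain $u^k$ by $N$ Newton steps for the equation $H(\cdot,\mu_k)=0$, starting from $\hat u$. For $k\ge 2N$, proceed as follows.

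1. For $i=1,\dots,2N$, let $y^i$ be the iterate belonging to the grid point $s_k-ih_k$. Compute any solution $c\in\mathbb R^N$ of
$$\min\ \max_{1\le j\le N}\Big\|y^j-\sum_{i=1}^Nc_iy^{j+i}\Big\|_\infty\quad\text{s.t.}\quad\|c\|_1\le2^N-1. \tag{4}$$
2. Set
$$w^k:=\sum_{i=1}^Nc_iy^i,\qquad u^k:=w^k-H_u(w^k,\mu_k)^{-1}H(w^k,\mu_k).$$

Problem (4) is a solvable linear program that involves no evaluation of $H$. For the homotopy (2), an iteration thus needs one value of $\Phi$, one Jacobian and one Newton system.

Fitting a linear recurrence to a sequence is the idea behind Prony's method and the Shanks transformation [17]. It was used to predict optimization iterates in [18], and an $\ell_1$-bound on extrapolation weights appears in [19]. Here the fit removes the need to know the exponents in the expansion of the path.

### 2.2 The Path Assumption

An *interior path* of $H$ is a bounded continuous mapping $\gamma:(0,1]\to\operatorname{int}P$ such that
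$$H(\gamma(\mu),\mu)=0,\qquad \det H_u(\gamma(\mu),\mu)\ne0\qquad\text{for all }\mu\in(0,1].$$
We say that $\hat u$ *has a Newton path* if (2) has an interior path with $\gamma(1)=\hat u$. Nothing is required at $\mu=0$.

We use the following standard facts [20]. Bounded subanalytic sets, and analytic functions restricted to compact subanalytic sets, are definable in the o-minimal structure $\mathbb R_{\rm an}$. The connected components of a definable set are definable. A definable subset of $\mathbb R$ of measure zero is finite. A bounded definable function on $(0,1]$ is given near zero by a convergent power series in $\mu^{1/m}$, for some integer $m\ge1$.

Unless stated otherwise, $\|\cdot\|$ is the maximum norm, and $B(u,\delta)$ is the corresponding closed ball.

**Lemma 2.1** *Let $\gamma$ be an interior path of a homotopy $H$.*

(a) *There are an integer $m\ge1$ and a mapping $U$, analytic near $[0,1]$, such that $\gamma(t^m)=U(t)$ for $t\in(0,1]$. For some $C_1\ge1$, we have $\|U^{(n)}(t)\|\le C_1^n\,n!$ for all $n\ge1$ and $t\in[0,1]$.*

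(b) *There are $C_2\ge1$ and $\kappa>0$ with the following property, where $\sigma(\mu):=\mu^\kappa/C_2$. For every $\mu\in(0,1]$ and $w\in B(\gamma(\mu),\sigma(\mu))$, the point $w$ lies in $\operatorname{int}P$, the matrix $H_u(w,\mu)$ is nonsingular, and*
$$\|w-H_u(w,\mu)^{-1}H(w,\mu)-\gamma(\mu)\|\le\frac{\|w-\gamma(\mu)\|^2}{\sigma(\mu)}. \tag{5}$$

*Proof* Let $Q$ be an open ball containing the path. The set
$$\{(u,\mu)\in(Q\cap\operatorname{int}P)\times(0,1]:\ H(u,\mu)=0,\ \det H_u(u,\mu)\ne0\}$$
is definable. The graph of $\gamma$ is connected and relatively closed in this set. By the implicit function theorem, it is also relatively open. It is therefore a connected component, and $\gamma$ is definable.

This gives the expansion in $\mu^{1/m}$ near zero. Analyticity at the other points, including continuation past $\mu=1$, follows from the implicit function theorem. Cauchy's estimates give the bound on the derivatives.

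The functions $\min\{1,\operatorname{dist}(\gamma(\mu),\mathbb R^p\setminus P)\}$ and $|\det H_u(\gamma(\mu),\mu)|$ are positive, continuous, bounded and definable. Each is therefore bounded below by a positive multiple of a power of $\mu$. The first and second derivatives of $H$ are bounded on bounded subsets of $P\times[0,1]$. Thus $\|H_u(\gamma(\mu),\mu)^{-1}\|$ grows at most like a power of $1/\mu$, and (b) is the usual local estimate for a Newton step. □

We call $\bar u:=U(0)$ the *endpoint* of the path. The endpoint of a Newton path belongs to $\mathcal S$. If $\gamma$ is not constant, the leading term of $U-\bar u$ gives $a,\nu>0$ with
$$\|\gamma(\mu)-\bar u\|=(a+o(1))\mu^\nu\quad\text{as }\mu\to0. \tag{6}$$

## 3 Superlinear Attraction to Singular Solutions

### 3.1 Convergence of the Method

The region in which (5) guarantees a useful Newton step may be much thinner than the distance to $\bar u$. The prediction must therefore be accurate to a high power of $\mu$. Our first lemma shows that (4) predicts almost as well as any admissible recurrence.

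**Lemma 3.1** *Let $c$ solve (4), let $d$ be feasible in (4), and let $y^0\in\mathbb R^p$ be arbitrary. Then*
$$\Big\|y^0-\sum_{i=1}^Nc_iy^i\Big\|\le2^{N+1}\max_{0\le j\le N}\Big\|y^j-\sum_{i=1}^Nd_iy^{j+i}\Big\|.$$

*Proof* Put $c_0=d_0:=-1$, and define
$$r_c^j:=\sum_{i=0}^Nc_iy^{j+i},\qquad r_d^j:=\sum_{i=0}^Nd_iy^{j+i},\qquad j=0,\dots,N.$$
Interchanging the order of summation gives $\sum_{j=0}^Nd_jr_c^j=\sum_{i=0}^Nc_ir_d^i$. Hence
$$\|r_c^0\|\le2^N\max_{1\le j\le N}\|r_c^j\|+2^N\max_{0\le i\le N}\|r_d^i\|.$$
Since $c$ is optimal, the first maximum does not exceed the second. □

Write $\Gamma(s):=\gamma(e^{-s})=U(e^{-s/m})$. Equally spaced values of $\Gamma$ nearly satisfy an admissible recurrence, whatever the spacing.

**Lemma 3.2** *Let $h>0$ and $q:=e^{-h/m}$. There is $d\in\mathbb R^N$ with $\|d\|_1\le2^N-1$ such that, for all $s\ge Nh$,*
$$\Big\|\Gamma(s)-\sum_{i=1}^Nd_i\Gamma(s-ih)\Big\|\le C_1^N\,e^{-N(s-Nh)/m}\min\big\{(Nh)^N,\ q^{N(N-1)/2}\big\}.$$

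*Proof* Define $d$ by
$$\pi(z):=\prod_{l=0}^{N-1}(z-q^l)=z^N-\sum_{i=1}^Nd_iz^{N-i}.$$
Then $1+\|d\|_1=\prod_{l}(1+q^l)\le2^N$. With $t:=e^{-(s-Nh)/m}\in(0,1]$, consider the functional
$$\Lambda(f):=f(tq^N)-\sum_{i=1}^Nd_if(tq^{N-i}).$$
The vector to be estimated is $\Lambda(U)$.

The functional sends the monomial of degree $l$ to $t^l\pi(q^l)$, which vanishes for $l<N$. Since $\Lambda$ is supported on $N+1$ distinct nodes, it equals $t^N\pi(q^N)$ times the divided difference on these nodes. By Lemma 2.1(a), that divided difference is at most $C_1^N$ in absolute value for each component of $U$. Finally, $|\pi(q^N)|=\prod_{l=0}^{N-1}(q^l-q^N)$, and the $l$-th factor is at most $\min\{Nh,q^l\}$. □

**Theorem 3.1** *Let $P$ be closed and subanalytic, and let $\gamma$ be a nonconstant interior path of an analytic homotopy $H$, with endpoint $\bar u$. Then there exist $\delta>0$ and $N_0$ such that the following holds whenever $N\ge N_0$ and $\|\hat u-\gamma(1)\|\le\delta$.*

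*Algorithm 2.1 is well defined for every choice of solutions of (4), and all points that it generates lie in $\operatorname{int}P$. The sequence $\{u^k\}$ converges to $\bar u$, with*
$$\lim_{k\to\infty}\frac{\|u^{k+1}-\bar u\|}{\|u^k-\bar u\|}=0,\qquad\|u^{k+N^2}-\bar u\|=O(\|u^k-\bar u\|^2).$$
*Moreover, $\|u^k-\bar u\|=O\big(\exp(-\nu\,2^{k/N^2-2})\big)$, with $\nu$ from (6).*

*Proof* Set
$$E(s):=32^{-N}e^{-Ns/(4m)}.$$
Take $N$ so large that $N\ge256mC_1$, $N>4m\nu$, $N\ge8m\kappa$ and $32^{N/2}\ge C_2$. The last two conditions give
$$E(s)\le E(s)^{1/2}\le\sigma(e^{-s})\quad\text{for all }s\ge0. \tag{7}$$
We prove by induction that
$$\|u^k-\Gamma(s_k)\|\le E(s_k)^{3/2}\quad(k\ge0),\qquad\|w^k-\Gamma(s_k)\|\le E(s_k)\quad(k\ge2N). \tag{8}$$

Let $\sigma_*:=\sigma(e^{-1})$ and $\delta:=\sigma_*/4$. For $k<2N$ we have $s_k\le2/N$. Since $\Gamma$ is $C_1$-Lipschitz, for large $N$ we get
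$$\|\hat u-\Gamma(s_k)\|\le\delta+2C_1/N\le\sigma_*/2.$$
By Lemma 2.1(b), the $N$ initial Newton steps are well defined, stay in $\operatorname{int}P$, and leave an error of at most $2^{-2^N}$. For large $N$, this is below $E(1)^{3/2}$. Thus (8) holds for $k<2N$.

Now let $k\ge2N$, and suppose that (8) holds for all smaller indices. Write $s:=s_k$ and $h:=h_k$. Apply Lemma 3.1 with $y^0:=\Gamma(s)$ and with $d$ from Lemma 3.2. Each $y^i$ differs from $\Gamma(s-ih)$ by at most $E(s-2Nh)^{3/2}$, so
$$\|w^k-\Gamma(s)\|\le2^{N+1}(C_1Nh)^Ne^{-N(s-2Nh)/m}+2^{2N+1}E(s-2Nh)^{3/2}. \tag{9}$$

By (3), $N^2h\le1+s$. Also $1+s\le2me^{s/(2m)}$ and $N\ge8$. The first term on the right of (9) is therefore at most
$$2^{N+1}\Big(\frac{2mC_1}{N}\Big)^N\exp\Big(-\frac{Ns}{2m}+\frac{2(1+s)}m\Big)\le2e^2\Big(\frac{128mC_1}{N}\Big)^NE(s)\le\frac{E(s)}2.$$
Next, $E(s-2Nh)\le E(s)e^{(1+s)/(2m)}$. Hence the second term is at most
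$$2^{2N+1}\,32^{-N/2}\exp\Big(-\frac{Ns}{8m}+\frac{3(1+s)}{4m}\Big)E(s)\le2e\,2^{-N/2}E(s)\le\frac{E(s)}2.$$

This proves the estimate for $w^k$ in (8). By (7) and Lemma 2.1(b), the point $w^k$ lies in $\operatorname{int}P$, the Newton step from it is defined, and
$$\|u^k-\Gamma(s)\|\le E(s)^2/\sigma(e^{-s})\le E(s)^{3/2}.$$
In particular, $u^k\in\operatorname{int}P$. The induction is complete.

Since $N>4m\nu$, we have $E(s_k)=o(e^{-\nu s_k})$. By (6) and (8),
$$\|u^k-\bar u\|=(a+o(1))e^{-\nu s_k}.$$
All the stated rates now follow from (3) and $h_k\to\infty$. □

The threshold $N_0$ depends on the path, but it need not be known.

**Corollary 3.1** *Suppose that $\hat u\notin\mathcal S$ has a Newton path. Run Algorithm 2.1 with the homotopy (2) for $N=8,9,\dots$ in turn. Abandon a run as soon as it generates a point outside $\operatorname{int}P$, meets a singular Jacobian, or violates, for some $k\ge2N$, one of the inequalities*
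$$\|H(w^k,\mu_k)\|\le\mu_k,\qquad\|w^k-u^{k-1}\|+\|u^k-w^k\|\le N\mu_{k-1}^{1/N}. \tag{10}$$
*Then only finitely many runs are abandoned, and the last run converges to a point of $\mathcal S$. The total number of Newton steps needed to come within $\varepsilon$ of this point is $O(\log\log(1/\varepsilon))$ as $\varepsilon\to0$, with a constant depending on the problem and on $\hat u$.*

*Proof* For large $N$, estimate (8) bounds the left-hand sides in (10) by $CE(s_k)$ and $(C_1+4)\mu_{k-1}^{1/m}$, respectively, where $C$ does not depend on $N$. Together with Theorem 3.1, this shows that no run with sufficiently large $N$ is abandoned.

Consider a run that is never abandoned. Since $\mu_{k+1}/\mu_k\to0$, the second inequality in (10) implies that $u^k$ and $w^k$ converge to a common limit $u^*\in P$, with $\|u^k-u^*\|=O(\mu_k^{1/N})$. The first inequality gives $\Phi(u^*)=0$. The step count follows from (3). □

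*Remark 3.1* The final phase can be arranged in parallel rounds that converge quadratically. Fix $N>1+m\max\{12\kappa,4\nu\}$ and put $A:=N(N-1)/(2m)$. Suppose that $\Gamma(jh)$ is known to within $e^{-Ah}$ for $j=0,\dots,2N-1$.

Repeated prediction by (4) extends this list to $j\le4N-2$, with errors $O(e^{-Ah})$ by Lemmas 3.1 and 3.2. Keep the even-numbered points and apply two Newton steps to each, independently. By (5), the errors become $O(e^{-4Ah+12N\kappa h})$, which is below $e^{-2Ah}$ for large $h$. This is the initial situation with $h$ doubled. By (6), the last point of the list converges Q-quadratically from round to round. The number of processors, $2N$, depends on the problem.

### 3.2 The Order Cannot Be Uniform

At nonsingular solutions, one method has order two for all problems. We now show that nothing comparable holds in the setting of Theorem 3.1.

A *first-order method* is any rule that determines $u^k\in P$, $k\ge1$, from the values $\Phi(u^j)$ and $\Phi'(u^j)$, $j<k$. Its memory and arithmetic are unrestricted.

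**Theorem 3.2** *Let $P:=[-2,2]^2$ and $u^0:=(1,0)$. For every $\rho>1$ and every first-order method, there is a mapping $\Phi$, analytic near $P$, with the following properties.*

(a) *Problem (1) has a unique solution $\bar u$, and $\operatorname{rank}\Phi'(\bar u)=1$.*

(b) *The point $u^0$ has a Newton path with endpoint $\bar u$.*

(c) *For some $C>0$, the iterates satisfy $\|u^k-\bar u\|\ge\exp(-C\rho^k)$ for all $k$.*

As in classical lower bounds for scalar equations [21], we modify the mapping while preserving all information already supplied. The additional idea is that the position of the solution along a curve can be concealed from points that are not extremely close to the curve. Getting that close at a new location takes many evaluations.

*Proof* Choose an integer $B\ge1$ with $18B^2\le\rho^B$, and set $L:=2B+4B(4B)^B$. Let $r_0\in(0,2^{-B}/600]$ be sufficiently small in terms of $B$, as specified in Step 3, and put $r_{n+1}:=r_n^{18B^2}$.

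Write $u=(x,y)$ and $u^j=(x_j,y_j)$. We use mappings of the form
$$\Phi(u)=\big(\varphi(u),\ g(x)^L+\psi(u)\varphi(u)\big), \tag{11}$$
where $\varphi,g,\psi$ are real polynomials. Initially, $\varphi=y$, $g=x$ and $\psi=0$.

Let $\|\cdot\|_D$ be the supremum norm on the complex polydisc $D:=\{|x|\le4,\ |y|\le4\}$. The modifications of each of the three polynomials will have total norm at most $1/100$. By Cauchy's estimates, their first partial derivatives then stay within $1/100$ of the initial ones for $|x|,|y|\le3$. In particular, $\varphi$ is 2-Lipschitz on $P$, and $g$ has a unique zero $\xi$ in $[-3,3]$, with $|\xi|\le1/100$.

Define
$$p_j(x):=\frac{(x-x_j)^2}{144},\qquad f_j(u):=p_j(x)+\frac{(y-y_j)^2}{144}.$$
Both polynomials have norm at most $1/2$ on $D$, and both vanish at $u^j$ together with their gradients.

The evaluation at $u^0$ is answered with the initial mapping. Further points are handled in blocks of $B$. At the start of block $n=0,1,\dots$, the *old* points $u^0,\dots,u^{nB}$ have been answered, and we maintain
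$$\prod_{j=0}^{nB}\Big(\frac{|x_j-\xi|}{24}\Big)^2\ge r,\qquad r:=r_n. \tag{12}$$
This holds for $n=0$. Each ratio $|x_j-\xi|/24$ is at most $1/2$, so (12) implies $|x_j-\xi|\ge24r$ for all old points. Consequently,
$$\prod_{j=0}^{nB}f_j(u)\ge\prod_{j=0}^{nB}p_j(x)\ge r\quad\text{for real }u\text{ with }|x-\xi|\le r. \tag{13}$$

*Step 1: keeping new points off the curve $\varphi=0$.* During the block, only $\varphi$ is modified. Call the $i$-th point $v$ of the block *near* if its abscissa is within $2^{-i}r$ of $\xi$, and *far* otherwise. Put $\omega_0:=r^2$ and $\omega_i:=\omega_{i-1}^{4B}$. We arrange that
$$|\varphi(v)|\ge\omega_i\quad\text{if }v\text{ is near}. \tag{14}$$

Let $v$ be near. If it is within $\omega_{i-1}/4$ of an earlier near point of the block, then $|\varphi(v)|\ge\omega_{i-1}/2$ by the Lipschitz bound, and nothing needs to be changed.

Otherwise, $v$ is at distance at least $\omega_{i-1}/4$ from every earlier point of the block, since the earlier far points are at distance at least $2^{-i}r\ge\omega_0$. Let $f$ be the product of the $f_j$ over all points answered so far. By (13),
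$$\frac{f(v)}{100}\ge\frac r{100}\Big(\frac{\omega_{i-1}}{48}\Big)^{2(B-1)}\ge\omega_{i-1}^{4B}.$$
Adding $f/100$ or $-f/100$ to $\varphi$ therefore achieves (14). This leaves $\varphi$, $\Phi$ and $\Phi'$ unchanged at all earlier points. If $v=u^k$, the modification has norm at most $2^{-k}/100$.

We then answer the evaluation at $v$. Far points are answered without any modification.

*Step 2: moving the solution.* At the end of the block, choose a real $\tilde\xi$ with $|\tilde\xi-\xi|\le r^{4B+3}$ whose distance from each of the $B$ new abscissas is at least $r^{4B+3}/(2B)$. This is possible because the excluded intervals cover at most half of the available length. Note that $r^{4B+3}/(2B)\ge24r^{4B+4}$.

Let $\chi$ be the product of the $p_j$ over the old and the far points. Each far point satisfies $p_j(\tilde\xi)\ge r^4$, so (13) gives $\chi(\tilde\xi)\ge r^{4B+1}$. Set
$$\tau:=-g(\tilde\xi)/\chi(\tilde\xi),\qquad\tilde g:=g+\tau\chi.$$
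Then $\tilde g(\tilde\xi)=0$ and $|\tau|\le2r^2$. In particular, $\|\tilde g-g\|_D\le r$.

*Step 3: concealing the move.* We have $\tilde g^L-g^L=\tau\chi G$, where $G:=\sum_{l=0}^{L-1}\tilde g^{\,l}g^{L-1-l}$. On the complex disc $|x-\xi|\le r$, both $|g|$ and $|\tilde g|$ are at most $2r$. Hence $|G|\le L(2r)^{L-1}$ there.

Let $T$ be the remainder of $G$ on division by $\prod_{\rm near}(x-x_j)^2$. It is a Hermite interpolant on at most $2B$ nodes, counted with multiplicity, all within $r/2$ of $\xi$. By Cauchy's formula, a divided difference of order $l$ on these nodes is at most $2L(2r)^{L-1}(2/r)^l$ in absolute value. Newton's interpolation formula thus gives
$$\|T\|_D\le C_Br^{L-2B},$$
where $C_B$ denotes constants depending only on $B$.

Next, let
$$R:=\prod_{\rm near}\big(1-\varphi/\varphi(u^j)\big)^2.$$
The quotient $(R-1)/\varphi$ is a polynomial. By (14), its norm on $D$ is at most $C_B\omega_B^{-2B}=C_Br^{-(L-2B)}$. Define
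$$\tilde\psi:=\psi+\tau\chi T\,\frac{R-1}{\varphi}.$$
Then $\|\tilde\psi-\psi\|_D\le C_Br^2\le r$, provided that $r_0$ is small enough.

Replacing $(g,\psi)$ by $(\tilde g,\tilde\psi)$ changes the second component of (11) by
$$\tau\chi\,\big((G-T)+TR\big).$$
At old and far points, $\chi$ vanishes together with its gradient. At near points, so do $G-T$ and $R$. All answers given so far are therefore preserved.

It remains to verify (12) for the next block. Each old ratio $|x_j-\xi|/24$ decreases by at most one half, so its new value is at least the square of its previous value. The old points thus contribute at least $r^2$ to the product. By Step 2, the new points contribute at least $r^{2B(4B+4)}$. The whole product is at least $r^{18B^2}=r_{n+1}$.

*Step 4: passing to the limit.* Since $\sum_{k\ge1}2^{-k}=1$ and $\sum_nr_n\le2r_0$, the stated bounds on the total modifications hold. The polynomials converge uniformly on $D$. Their limits define, through (11), a mapping that is analytic near $P$ and agrees with all the answers. On this mapping, the method generates exactly the sequence considered above.

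In $P$, the equation $\varphi=0$ defines a graph $y=\beta(x)$ with $|\beta|\le1/100$. If $\bar\xi$ is the zero of the limiting $g$, then $\bar u=(\bar\xi,\beta(\bar\xi))$ is the only solution. Since $L\ge2$, the rank of $\Phi'(\bar u)$ is one. This proves (a).

We have $\Phi(u^0)=(0,1)$. The curve $(x,\beta(x))$ with $g(x)=\mu^{1/L}$ therefore solves $\Phi(u)=\mu\Phi(u^0)$ and joins $u^0$ to $\bar u$ inside $\operatorname{int}P$. Along it, $\det\Phi'=-Lg^{L-1}g'\varphi_y\ne0$ for $\mu>0$. This proves (b).

After the start of block $n$, the zero of $g$ moves by at most $\sum_{l\ge n}r_l^{4B+3}\le r_n$. By (12), $|x_k-\bar\xi|\ge23r_n$ for all $k\le nB$. Taking $n=\lceil k/B\rceil$ gives
$$\|u^k-\bar u\|\ge r_0^{(18B^2)^n}\ge r_0^{\rho^{k+B}},$$
which is (c). □

### 3.3 Existence of Interior Paths

We first compare our assumption with that of [1]. Let $\Pi$ be the orthogonal projector onto $(\operatorname{im}\Phi'(\bar u))^\perp$. The mapping $\Phi$ is *2-regular* at $\bar u$ in the direction $\bar v$ if $\Phi'(\bar u)+\Pi\Phi''(\bar u)[\bar v]$ is nonsingular. For convex $P$, let $R_P(\bar u)$ be the cone of feasible directions at $\bar u$.

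**Proposition 3.1** *Let $P$ be convex, and let $\Phi$ be 2-regular at $\bar u\in\mathcal S$ in a nonzero direction $\bar v\in\ker\Phi'(\bar u)\cap\operatorname{int}R_P(\bar u)$. Then every point $\hat u=\bar u+r\hat v$, with $r>0$ small enough and $\hat v$ close enough to $\bar v$, has a Newton path with endpoint $\bar u$.*

*Proof* Write $v=v_1+v_2$ with $v_2\in\ker\Phi'(\bar u)$ and $v_1\perp\ker\Phi'(\bar u)$. For $u=\bar u+rt(v_2+tv_1)$, set
$$G(v;r,t):=\frac{(I-\Pi)\Phi(u)}{rt^2}+\frac{\Pi\Phi(u)}{r^2t^2}.$$
The Taylor series of $\Phi$ shows that $G$ extends analytically to $r=0$ and $t=0$, with
$$G(v;0,t)=\Phi'(\bar u)v+\tfrac12\Pi\Phi''(\bar u)[v_2+tv_1,v_2+tv_1].$$
The value $G(\bar v;0,t)$ does not depend on $t$. If $G_v(\bar v;0,t)\zeta=0$, then $\Phi'(\bar u)\zeta=0$, so $\zeta_1=0$. The 2-regularity then gives $\zeta_2=0$.

By the implicit function theorem and compactness of $[0,1]$, the equation $G(v;r,t)=G(\hat v;r,1)$ has a continuous solution $v(t)$, $t\in[0,1]$. This solution is uniformly close to $\bar v$, satisfies $v(1)=\hat v$, and $G_v$ is nonsingular along it. Put
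$$\gamma(t^2):=\bar u+rt\big(v_2(t)+tv_1(t)\big).$$
Then $\Phi(\gamma(\mu))=\mu\Phi(\hat u)$. For $t>0$, the matrix $\Phi'(\gamma(t^2))$ differs from $G_v$ by invertible factors, so it is nonsingular. Finally, $\gamma(t^2)-\bar u$ is small and its direction is close to $\bar v$. Such points lie in $\operatorname{int}P$, because $P$ contains a truncated conic neighborhood of the direction $\bar v$ at $\bar u$ [1, Lemma 3.1]. □

For analytic data, the solutions that attract the methods of [1] linearly thus attract Algorithm 2.1 superlinearly, for large $N$, from a domain of the same conic shape. The next result needs no condition on derivatives. In it, $\mathbb C^n$ is identified with $\mathbb R^{2n}$.

**Proposition 3.2** *Let $\bar u\in\operatorname{int}P$ be an isolated zero of a holomorphic mapping $\Phi$ of $n$ complex variables with values in $\mathbb C^n$. Then almost every point in some neighborhood of $\bar u$ has a Newton path with endpoint $\bar u$.*

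*Proof* By the local structure of finite holomorphic mappings [22], there are an open neighborhood $W\subset\operatorname{int}P$ of $\bar u$ and an open ball $V$ centered at zero with the following properties. The mapping $\Phi:W\to V$ is proper, its only zero is $\bar u$, and it is a covering with nonsingular derivative over the complement of a proper analytic subset $\Delta\subset V$.

The positive multiples of points of $\Delta$ form a null set, since $\Delta$ has real codimension at least two. The preimage of this set is also null, because $\det\Phi'\ne0$ almost everywhere. For any other $\hat u\in W$, the segment $\{\mu\Phi(\hat u):0<\mu\le1\}$ avoids $\Delta$ and lifts to a path from $\hat u$. By properness, this path tends to $\bar u$. □

Over the reals, Newton paths need not exist. If second derivatives may be used, another homotopy is available for every solvable problem with a compact convex constraint set of the following form.

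**Proposition 3.3** *Let $P=\{u:g_i(u)\ge0,\ i=1,\dots,l\}$ be compact, where the $g_i$ are concave, analytic, and all positive at some point. Assume that $\mathcal S\ne\emptyset$. For $b\in\mathbb R^p$ and $\lambda>0$, define on $\operatorname{int}P$*
$$\theta_\lambda(u):=\tfrac12\|\Phi(u)\|_2^2-\lambda\Big(b^\top u+\sum_{i=1}^l\log g_i(u)\Big).$$
*For almost every $b$, there are $\bar\lambda,\eta>0$ with the following property. If $0<\lambda\le\bar\lambda$, every stationary point of $\theta_\lambda$ with $\|\Phi\|_2\le\eta$ is the initial point of an interior path of*
$$H(u,\mu):=g_1(u)\cdots g_l(u)\,\nabla\theta_{\lambda\mu}(u)$$
*whose endpoint lies in $\mathcal S$. The global minimizers of $\theta_\lambda$ are among these points.*

*Proof* The product of the $g_i$ clears the denominators, so $H$ is a homotopy. For each $\lambda$, Sard's theorem shows that for almost every $b$ all stationary points of $\theta_\lambda$ are nondegenerate. By Fubini's theorem, for almost every $b$ the exceptional $\lambda\in(0,1]$ form a null set. This set is definable, hence finite. Choose $\bar\lambda\in(0,1]$ below all its elements.

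The gradient of the logarithmic barrier tends to infinity in norm at the boundary of $P$. Hence the stationary points stay in a compact subset of $\operatorname{int}P$ when $\lambda$ ranges over a compact subinterval of $(0,\bar\lambda]$. By the implicit function theorem, they form finitely many continuous branches over $(0,\bar\lambda]$. Each branch is an interior path and has an endpoint by Lemma 2.1.

Choose $\eta>0$ such that $\|\Phi\|_2>2\eta$ at all endpoints outside $\mathcal S$. Reduce $\bar\lambda$ so that $\|\Phi\|_2>\eta$ along the corresponding branches. This proves the first assertion.

For the second, take $u'\in\operatorname{int}P$ with $\|\Phi(u')\|_2\le\eta/2$. The expression multiplying $-\lambda$ is bounded above on $\operatorname{int}P$. After a further reduction of $\bar\lambda$, the inequality $\theta_\lambda(u)\le\theta_\lambda(u')$ therefore implies $\|\Phi(u)\|_2\le\eta$. □

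## 4 Applications to Complementarity Problems

Consider the nonlinear complementarity problem
$$z\ge0,\qquad F(z)\ge0,\qquad z^\top F(z)=0, \tag{15}$$
and its smooth constrained reformulation, studied in [1, Sect. 4.2]:
$$\Phi(z,x):=(F(z)-x,\ z\circ x),\qquad P:=\mathbb R^n_+\times\mathbb R^n_+, \tag{16}$$
where $\circ$ is the componentwise product.

The Newton paths of (16) are the trajectories of infeasible interior-point methods, whose existence theory goes back to [23]. For nonlinear monotone problems, superlinear convergence of such a method was proved in [24] under assumptions that include strict complementarity. For linear problems, strict complementarity was removed in [25, 26] by exploiting expansions in $\sqrt\mu$. For nonlinear problems, no single exponent is available.

**Proposition 4.1** *Let $F$ be analytic near $\mathbb R^n_+$ and monotone on $\mathbb R^n_+$, and suppose that (15) has a solution. Then every $\hat u=(\hat z,\hat x)>0$ has a Newton path for (16).*

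*Consequently, for all sufficiently large $N$, Algorithm 2.1 with the homotopy (2) generates positive iterates that converge Q-superlinearly to $(\bar z,F(\bar z))$, where $\bar z$ solves (15). Corollary 3.1 also applies.*

*Proof* Let $(z,x)>0$ and $\Phi'(z,x)(\zeta,\xi)=0$. Then $\xi=F'(z)\zeta$ and $\xi_i=-x_i\zeta_i/z_i$. By monotonicity,
$$0\le\zeta^\top\xi=-\sum_i x_i\zeta_i^2/z_i.$$
Hence $\zeta=\xi=0$, and $\Phi'$ is nonsingular on $\operatorname{int}P$.

Let $z^*$ solve (15), and put $r:=F(\hat z)-\hat x$. Suppose that $(z,x)>0$ satisfies $\Phi(z,x)=\mu\Phi(\hat u)$ with $\mu\in(0,1]$. Then $F(z)=x+\mu r$ and $z^\top x=\mu\hat z^\top\hat x$. Monotonicity between $z$ and $z^*$ gives
$$0\le(z-z^*)^\top(x+\mu r-F(z^*))\le\mu\hat z^\top\hat x+\mu(z-z^*)^\top r.$$
Monotonicity between $z$ and $\hat z$ gives
$$\hat x^\top z+\hat z^\top x\le(1+\mu)\hat z^\top\hat x+(1-\mu)(\hat z-z)^\top r.$$
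Combining the two inequalities, we obtain
$$\hat x^\top z+\hat z^\top x\le2\hat z^\top\hat x+|(\hat z-z^*)^\top r|. \tag{17}$$

All such points are therefore uniformly bounded. Since $z_ix_i=\mu\hat z_i\hat x_i$, they stay away from the boundary of $P$ as long as $\mu$ stays away from zero. The implicit function theorem now continues the path from $\mu=1$ over all of $(0,1]$. The path is not constant, because $\Phi(\hat u)\ne0$. Theorem 3.1 and Corollary 3.1 give the remaining assertions. □

Proposition 4.1 requires no strict complementarity, error bound or Slater point. The solution set may be unbounded, and the starting point need not be close to it.

*Example 4.1* Let $n:=2$ and $F(z):=(z_1^3,0)$. The solutions of (15) are the points $(0,z_2)$ with $z_2\ge0$. They are nonisolated, and all of them violate strict complementarity.

At each solution, $\ker\Phi'$ consists of the vectors $(\zeta,0)$, and $\Phi''$ vanishes on pairs of such vectors. Thus $\Phi$ is not 2-regular in any null direction, and [1, Theorem 3.1] does not apply.

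Proposition 4.1 applies from every positive starting point. For $\hat z=\hat x=(1,1)$, the Newton path is
$$z=(\mu^{1/4},1),\qquad x=(\mu^{3/4},\mu).$$
Along it, the residual is of order $\mu$, while the distance to the solution set is of order $\mu^{1/4}$. So even a square-root error bound fails at the endpoint.

*Remark 4.1* The same argument covers a pair of dual semidefinite programs with a surjective constraint operator $\mathcal A$, provided that both have solutions and there is no duality gap. Take
$$\Phi(Z,y,X):=(C-\mathcal A^*y-X,\ \mathcal AZ-b,\ ZX+XZ),\qquad Z,X\succeq0,$$
and start from $(I,0,I)$. For $Z\succ0$, the equation $ZX+XZ=2\mu I$ is equivalent to $X=\mu Z^{-1}$.

The derivation of (17), with $z=(Z,y)$ and $x=(X,0)$, bounds $\operatorname{tr}Z+\operatorname{tr}X$, and hence also $y$. At a point of the path, a null vector of $\Phi'$ satisfies $\Delta X=-\mu Z^{-1}\Delta Z\,Z^{-1}$ and $\langle\Delta Z,\Delta X\rangle=0$. Hence $\Delta Z=\Delta X=0$, and then $\Delta y=0$. The starting point therefore has a Newton path. No polynomial complexity bound is asserted.

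## 5 Conclusions

For analytic equations with subanalytic constraints, the endpoint of any interior path can be approached superlinearly, through strictly feasible points, with one Newton step per iteration. The order necessarily depends on the problem, even for isolated solutions of corank one in the plane.

Several questions remain open. The order $2^{1/N^2}$ in Theorem 3.1 is far from the limitation obtained in Theorem 3.2, and the optimal dependence on the multiplicity is unknown. The prediction must be accurate to a high power of the residual, so an implementation would need an analysis of working precision. Finally, replacing the Newton step by a Levenberg–Marquardt or LP-Newton step might tolerate less accurate predictions and so allow a shorter memory.
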